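# Bandwidth collapse and the limit of adaptation for normalized inverse-Gaussian mixtures of normals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian location mixtures with a normalized inverse-Gaussian process prior on the mixing distribution, a base density $a$ with exponential-power tails, and an inverse-gamma prior on the bandwidth. The sampling density $f_0$ obeys an exponential-power tail bound, and $\log f_0$ is locally $\beta$-Hölder with polynomially growing norm. For $1\le\beta\le4$, we prove that the posterior attains the minimax exponent in $L^p$, $1\le p\le2$. The value $4$ cannot be raised. If $\beta\ge4$ and $\log a/\log f_0\to0$ at infinity, the posterior bandwidth is $n^{-1/9+o(1)}$ and the error is $n^{-4/9+o(1)}$, however smooth $f_0$ is. For normal data of variance $\sigma_0^2$ and a centred normal base measure of variance $\tau^2$, the parametric exponent is attained if and only if $\tau^2\le2\sigma_0^2$. This gives a counterexample to a nearly parametric rate stated by Scricciolo (2012). We prove the corresponding results for all normalized generalized gamma processes.

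## 1 Introduction

Dirichlet mixtures of normals adapt to the smoothness of a light-tailed sampling density. Ghosal and van der Vaart [7] obtained a nearly parametric rate when that density is itself a normal mixture. Shen *et al.* [14], building on Kruijer *et al.* [11], obtained nearly minimax rates for every Hölder exponent.

A widely used alternative to the Dirichlet process is the normalized inverse-Gaussian (N-IG) process of Lijoi *et al.* [12], a member of the normalized generalized gamma family; see Barrios *et al.* [2]. The work closest to ours is Scricciolo [13]. It states that N-IG mixtures also attain nearly parametric $L^p$-rates at kernel mixtures, and that they adapt to arbitrarily high Sobolev smoothness. Its rates are still quoted as the available ones for this prior, for instance by Bariletto *et al.* [1, Section 5.1].

We determine how far such adaptation goes. Under the tail and smoothness assumptions of Section 2, with an inverse-gamma prior on the bandwidth and $p\in[1,2]$, N-IG mixtures adapt in $L^p$ from smoothness one up to smoothness four, and no further. Beyond that point, a base measure with heavy enough tails makes the posterior *undersmooth*. With standard normal data and base measure $\mathrm N(0,4)$, for example, the bandwidth tends to zero like $n^{-1/15+o(1)}$ and the $L^1$-error is $n^{-7/15+o(1)}$. This example meets the hypotheses of Theorem 4.1 of [13], so the N-IG clause of that theorem fails. The loss occurs at every fixed point of the line. It also affects the quadratic risk of the posterior mean, for at least one sample size in every dyadic block.

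Informally, the reason is as follows. The N-IG process has many small atoms, and suppressing them is exponentially expensive. Those outside the range of the data waste probability mass. The base density is convex in its tails, so convolution with the kernel increases the waste. When $\log a/\log f_0\to0$, the waste lowers the log marginal likelihood by about $n^{1/3}(1+\sigma^2)$ at bandwidth $\sigma$. Balancing the second-order term $n^{1/3}\sigma^2$ against the usual cost $1/\sigma$ gives $\sigma\approx n^{-1/9}$.

The main difficulty is that the first-order term must cancel exactly between the numerator and the denominator of the posterior. The prior mass condition of Ghosal *et al.* [6] is too crude for this: in general it cannot give an exponent better than $1/3$ (Remark 5.1). We divide the likelihood by an explicit reference function that depends on $n$, and prove upper and lower bounds with the same leading term.

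Several ingredients are borrowed. Changing the reference density resembles the treatment of misspecification by Kleijn and van der Vaart [10]. Correcting the mixing density to remove bias follows [11, 13, 14], and moment matching follows [7]. Discarding sets of very small prior mass is an argument of Barron *et al.* [3], used for lower bounds by Castillo [4]. The conditional structure of the posterior is due to James *et al.* [9].

Section 2 describes the model. Section 3 states the general results, and Section 4 specializes them to the N-IG process. Section 5 gives the prior estimates, and Section 6 proves the theorems. Auxiliary proofs are in the Appendix.

### 1.1 Notation

We write $\phi_\sigma$ for the $\mathrm N(0,\sigma^2)$ density and $\nu(\psi)$ for $\int\psi\,\mathrm d\nu$. The Hellinger distance is $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$. The symbol $L_n$ denotes a fixed power of $\log n$, which may change from line to line. Inequalities are asserted for large $n$. Numbered statements of [13] refer to its 2012 arXiv version.

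## 2 Model description

Fix $d\in(0,1)$ and a finite measure $\alpha$ on $\mathbb R$ with density $a$ and total mass $M$. Let $\mu$ be the completely random measure with Lévy intensity
$$\frac d{\Gamma(1-d)}\,z^{-1-d}e^{-z}\,\mathrm dz\,\alpha(\mathrm d\theta).$$
For bounded measurable $\psi\ge-1$,
$$\mathrm E\,e^{-\mu(\psi)}=\exp\Big\{-\int[(1+\psi)^d-1]\,\mathrm d\alpha\Big\}.\tag{2.1}$$
The random probability $F=\mu/\mu(\mathbb R)$ is a *normalized generalized gamma process*. For $d=1/2$, $2\mu$ is the inverse-Gaussian random measure of [12], so $F\sim\text{N-IG}(\alpha)$.

The model is $f=f_{F,\sigma}=F*\phi_\sigma$, where $\sigma\sim G$ is independent of $\mu$. Let $\Pi$ be the law of $\mu$, and let $\Pi_n$ be the posterior of $(\mu,\sigma)$ given $X_1,\dots,X_n$. The observations are i.i.d. from $P_0$, with density $f_0$. Events $B_n$ hold *with high posterior probability* (w.h.p.p.) if $\mathrm E_0\Pi_n(B_n)\to1$.

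### Assumptions

**(A)** The density $a$ is continuous and positive, and $a(\theta)\propto e^{-b_0|\theta|^\delta}$ for large $|\theta|$, with $b_0,\delta\in(0,\infty)$.

**(G)** For some $\gamma\in[1,\infty)$, $t\ge0$ and $c_1,c_2>0$, the density of $G$ satisfies, near zero,
$$\exp\{-c_1\sigma^{-\gamma}(\log(1/\sigma))^t\}\le G'(\sigma)\le\exp\{-c_2\sigma^{-\gamma}\}.$$

**(F$_\beta$)** We have $0<f_0(x)\lesssim e^{-c_0|x|^\varpi}$ for some $c_0,\varpi>0$. The Hölder norm of $\log f_0$ in $C^\beta[-x,x]$ grows at most polynomially in $x$. Here $\beta\ge1$.

Assumptions (A) and (G) correspond to $(\mathrm A_3)$ and $(\mathrm A_0)$ of [13]. An inverse-gamma prior on $\sigma$ has $\gamma=1$, and one on $\sigma^2$ has $\gamma=2$. Assumption (F$_\beta$) is of the type used in [11].

## 3 Posterior contraction rates for normalized generalized gamma mixtures

The rates depend on how the tails of $a$ and $f_0$ compare. Define
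$$\rho=\liminf_{|x|\to\infty}\frac{\log a(x)}{\log f_0(x)}\in[0,\infty],\qquad
\kappa=\begin{cases}\dfrac{d-\rho}{1+d-\rho},&\rho<d,\\[4pt] 0,&\rho\ge d,\end{cases}$$
and
$$h=\max\Big\{\frac1{2\beta+\gamma},\ \frac\kappa{2+\gamma}\Big\}.$$
Note that $\kappa\le d/(1+d)<1/2$ and $h\le1/(2+\gamma)$.

**Theorem 3.1.** *Assume* (A), (G) *and* (F$_\beta$). *For every $\eta>0$ and $p\in[1,2]$, w.h.p.p.,*
$$\|f_{F,\sigma}-f_0\|_p\le n^{-(1-\gamma h)/2+\eta}.$$

The lower bounds hold at every individual density satisfying their hypotheses.

**Theorem 3.2.** *Assume* (A), (G) *and* (F$_\beta$). *Suppose that $\log a(x)/\log f_0(x)\to\rho<d$ as $|x|\to\infty$, and that $\beta$ is large enough that $h=\kappa/(2+\gamma)$. Let $\eta>0$ and $r_n=n^{-(1-h)/2-\eta}$.*

*(i) W.h.p.p., $n^{-h-\eta}\le\sigma\le n^{-h+\eta}$.*

*(ii) For every $x\in\mathbb R$ and $p\in[1,\infty]$, w.h.p.p.,*
$$|f_{F,\sigma}(x)-f_0(x)|\ge r_n\qquad\text{and}\qquad\|f_{F,\sigma}-f_0\|_p\ge r_n.$$

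*(iii) The posterior mean $\bar f_n$ satisfies, for all large $N$,*
$$\max_{N\le n\le2N}\mathrm E_0\|\bar f_n-f_0\|_2^2\ge r_N^2.$$

For $\gamma=1$ and $p\in[1,2]$, the two theorems match, and the error is $n^{-1/2+\kappa/6+o(1)}$. For $\gamma>1$ or $p>2$, we prove a polynomial loss but no matching upper bound. Logarithmic factors are not tracked.

## 4 Posterior rates for the normalized inverse-Gaussian process

In this section $d=1/2$.

### 4.1 Densities with a kernel mixture representation

Let $f_0=F_0*\phi_{\sigma_0}$, with $F_0$ compactly supported. Then $\log f_0(x)+x^2/(2\sigma_0^2)$ is the log-Laplace transform of a compactly supported measure, so each of its derivatives is bounded. Hence (F$_\beta$) holds for every $\beta$. Moreover $\rho$ is a limit, equal to $0$, $2b_0\sigma_0^2$ or $\infty$ according as $\delta<2$, $\delta=2$ or $\delta>2$. Applying the theorems with $\beta$ large gives the following.

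**Corollary 4.1.** *Assume* (A) *and* (G), *let $f_0$ be as above, and let $p\in[1,2]$. The posterior contracts in $L^p$ at rate $n^{-1/2+\eta}$ for every $\eta>0$ if and only if $\rho\ge1/2$. For $\alpha\propto\mathrm N(0,\tau^2)$, this means $\tau^2\le2\sigma_0^2$. If instead $\tau^2>2\sigma_0^2$ and $\gamma=1$, then w.h.p.p.*
$$\sigma=n^{-\kappa/3+o(1)},\qquad\|f_{F,\sigma}-f_0\|_p=n^{-1/2+\kappa/6+o(1)},\qquad\kappa=\frac{\tau^2-2\sigma_0^2}{3\tau^2-2\sigma_0^2}.$$

**Example 4.1.** Take $f_0=\phi_1$ and $\alpha=\mathrm N(0,4)$, so that $\kappa=1/5$.

- With an inverse-gamma prior on $\sigma$, the $L^1$-error is $n^{-7/15+o(1)}$.
- With an inverse-gamma prior on $\sigma^2$, the error is at least $n^{-19/40-o(1)}$ in every $L^p$.

In both cases Theorem 4.1 of [13] asserts the rate $n^{-1/2}$ up to logarithms. The discrepancy comes from Lemma 5.3 there, whose proof replaces a Bessel function by its small-argument expansion. The argument is in fact large when a set of fixed $\alpha$-measure must receive very little mass. Our example does not concern the Dirichlet or Pitman–Yor results of [13].

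### 4.2 Adaptive estimation over Hölder classes

Since $\kappa\le1/3$, with equality when $\rho=0$, the theorems also give the range of adaptation.

**Corollary 4.2.** *Assume* (A), (F$_\beta$) *and* (G) *with $\gamma=1$, and let $p\in[1,2]$.*

*(i) If $1\le\beta\le4$, then w.h.p.p. $\|f_{F,\sigma}-f_0\|_p\le n^{-\beta/(2\beta+1)+o(1)}$.*

*(ii) If $\beta\ge4$, then w.h.p.p. $\|f_{F,\sigma}-f_0\|_p\le n^{-4/9+o(1)}$. If also $\log a/\log f_0\to0$, then w.h.p.p.*
$$\sigma=n^{-1/9+o(1)},\qquad\|f_{F,\sigma}-f_0\|_p=n^{-4/9+o(1)}.$$

No base measure satisfying (A) avoids the saturation, because (ii) applies to the entire density $f_0\propto e^{-x^{2m}}$ for any integer $m>\delta/2$. For general $d$, the critical smoothness is $1+3/(2d)$.

## 5 Prior estimates

From now on (A), (G) and (F$_\beta$) are in force. Let $R$ be a power of $\log n$ so large that $f_0\le n^{-3}$ on $\{|x|\ge R-2\}$ and that both $P_0$ and $\alpha$ give this set mass at most $n^{-3}$. Put $I=[-R,R]$.

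### 5.1 The reference function

For $T>0$, let $\xi=dn^{d-1}T^{-d}$, and define $w:\mathbb R\to(0,1)$ and $q$ by
$$\frac{w^{1-d}}{1-w}=\frac{\xi a}{f_0},\qquad q=\frac{f_0}{1-w}=f_0+wq.$$
Then $wq=\xi w^da$. The integral $A=\int w^da$ is positive, bounded, continuous and decreasing in $T$. We may therefore fix $T=T_n$ as the unique solution of $T^{1+d}=dn^dA$. With this choice,
$$n\int wq=n\xi A=T.\tag{5.1}$$
Put $J=(1+1/d)T$. The next lemma is proved in the Appendix.

**Lemma 5.1.**

*(i) $1\lesssim T\lesssim n^{d/(1+d)}$, and $w\lesssim1/n$ on every fixed compact set.*

*(ii) $T\le n^{\kappa+o(1)}$. If $\rho<d$ is a limit, then $T=n^{\kappa+o(1)}$.*

*(iii) On $I$, $|\log w|+|\log q|\le L_n$. On $I$ minus a fixed compact interval, $\log w$ is $L_n$-Lipschitz and $\log(wq)$ has $C^{\beta\wedge2}$-norm at most $L_n$. The oscillations of $\log a$ and $\log w$ over subintervals of $I$ of length $n^{-h}$ tend to zero uniformly.*

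For $f=f_{F,\sigma}$, set
$$Z=\int(1-w)f=1-F(w*\phi_\sigma),\qquad\tilde f=(1-w)f/Z.$$
Then $\tilde f$ is a probability density. We have $\Pi_n(B)=\Lambda_n(B)/\Lambda_n$, where
$$\Lambda_n(B)=\int_B\prod_{i=1}^n\frac fq(X_i)\,\mathrm d\Pi\,\mathrm dG=\int_BZ^n\prod_{i=1}^n\frac{\tilde f}{f_0}(X_i)\,\mathrm d\Pi\,\mathrm dG\tag{5.2}$$
and $\Lambda_n$ is the total mass. In particular, $\mathrm E_0\Lambda_n(B)=\int_BZ^n\,\mathrm d\Pi\,\mathrm dG$.

### 5.2 The cost of a large bandwidth

**Lemma 5.2.** *For measurable $v:\mathbb R\to[0,1]$, let $J_v=(1+1/d)\,(dn^d\int v^da)^{1/(1+d)}$. Uniformly in $v$,*
$$\mathrm E\,e^{-nF(v)}\lesssim ne^{-J_v}.$$

*Proof.* On $\{j-1<\mu(\mathbb R)\le j\}$, we have $e^{-nF(v)}\le\exp\{1-j-\mu(nv/j-1)\}$. By (2.1),
$$\mathrm E\,e^{-nF(v)}\le e^{1+M}\sum_{j\ge1}\exp\Big\{-j-(n/j)^d\int v^da\Big\}.$$
The infimum of $y+(n/y)^d\int v^da$ over $y>0$ is $J_v$. So the $j$th term is at most $e^{-\max(j,J_v)}$, and the sum is at most $(J_v+2)e^{-J_v}$. Finally, $J_v\lesssim\sqrt n$. ∎

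**Remark 5.1.** Let $f_0=\phi_1$, $\delta<2$ and $B=\{|x|>\sqrt{2\log n}\}$. Then $P_0(B)\le1/n$ and $\alpha(B)=n^{-o(1)}$. For $\varepsilon^2\ge1/n$, the inequality $d_H(f,f_0)\le\varepsilon$ implies $F(B)\le2\int_Bf\lesssim\varepsilon^2$. By Lemma 5.2, this has prior probability at most $\exp\{Cn\varepsilon^2-n^{d/(1+d)-o(1)}\}$. For the N-IG process, the prior mass condition of [6] therefore requires $\varepsilon\ge n^{-1/3-o(1)}$.

**Lemma 5.3.** *For fixed $S>0$, uniformly in $\sigma\in(0,S]$,*
$$\int Z^n\,\mathrm d\Pi\lesssim n\exp\{-J-T\sigma^2/R^2\}.$$

*Proof.* We first show that, for a fixed $R_0$,
$$(a*\phi_\sigma)(\theta)\ge(1+\sigma^2/\theta^2)\,a(\theta),\qquad|\theta|\ge R_0,\ \sigma\le S.\tag{5.3}$$
By (A), $x^2a''(x)/a(x)\to\infty$. Given $K$, for large $\theta>0$ the function $a$ is thus convex on $[\theta/2,\infty)$, and $a''\ge Ka(\theta)/\theta^2$ on $[\theta/2,\theta]$. Hence
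$$\frac{a(\theta+y)+a(\theta-y)-2a(\theta)}{a(\theta)}\ge\begin{cases}Ky^2/(2\theta^2),&|y|\le\theta/2,\\-8y^2/\theta^2,&|y|>\theta/2.\end{cases}$$
For $\theta\ge2S$, integration against $\phi_\sigma/2$ gives
$$\frac{(a*\phi_\sigma)(\theta)}{a(\theta)}-1\ge\frac{\sigma^2}{2\theta^2}\Big(\frac K2\int_{-1}^1y^2\phi_1(y)\,\mathrm dy-8\Big).$$
A large $K$ yields (5.3). Negative $\theta$ is treated in the same way.

Let $v=w*\phi_\sigma$. By Jensen's inequality, (5.3), Lemma 5.1(i) and the choice of $R$,
$$\int v^da\ge\int w^d\,(a*\phi_\sigma)\ge\Big(1+\frac{\sigma^2}{R^2}\Big)\int_{R_0\le|\theta|\le R}w^da\ge\Big(1+\frac{\sigma^2}{R^2}\Big)(A-Cn^{-d})^+.$$
Since $dn^dA=T^{1+d}$ and $x\mapsto x^{1/(1+d)}$ is subadditive,
$$J_v\ge(1+1/d)(1+\sigma^2/R^2)^{1/(1+d)}\,T-C\ge J+T\sigma^2/R^2-C.$$
The last step uses $\sigma^2/R^2\to0$ and $1/d>1$. Since $Z^n\le e^{-nF(v)}$, Lemma 5.2 completes the proof. ∎

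### 5.3 A small ball estimate for moments

The following lemma, proved in the Appendix, controls finitely many moments of the random measure without suppressing its small atoms.

**Lemma 5.4.** *Fix $D\in\mathbb N$ and let $\mathbf p(y)=(1,y,\dots,y^D)$. Let $u,v:[0,1]\to[1,2]$ be measurable. Let $\nu$ be the completely random measure on $[0,1]$ with Lévy intensity*
$$k\,u(y)z^{-1-d}e^{-v(y)z}\,\mathrm dz\,\mathrm dy.$$
*There is $C=C(d,D)$ such that, whenever $0<\zeta\le1/2$ and $\zeta\le k\le1/\zeta$,*
$$\mathrm P\big(|\nu(\mathbf p)-\mathrm E\nu(\mathbf p)|\le\zeta\big)\ge\zeta^C.$$

## 6 Approximation results and proofs of the theorems

We begin with a lower bound on $\Lambda_n$ that has the same leading term $J$ as Lemma 5.3.

**Lemma 6.1.** *For every $\eta>0$, with $P_0^n$-probability at least $1-2n^{-2}$,*
$$\Lambda_n\ge\exp\{-J-n^{\gamma h+\eta}\}.$$

*Proof.* We prove the bound with $2\eta$ in place of $\eta$. Put $s=n^{-h}$. By the definition of $h$ and Lemma 5.1, which in particular gives $T\lesssim\sqrt n$,
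$$s^{-1}+ns^{2\beta}+Ts^2+Ts^\beta\le n^{\gamma h+o(1)}.\tag{6.1}$$

• *The mixing density.* On $I$, define
$$g=wq+\sum_{0\le2j<\beta}\frac{(-s^2/2)^j}{j!}f_0^{(2j)}.$$
By (F$_\beta$), $|f_0^{(j)}|\le L_nf_0$ on $I$ for $j<\beta$. The terms with $j\ge1$ integrate to boundary terms of size at most $L_nn^{-3}$. With (5.1), this gives
$$g/q=1+O(L_ns^2),\qquad\int_Ig=1+T/n+O(1/n).\tag{6.2}$$
Define $\chi$ on $I'=[-R+1,R-1]$ by
$$\int_{|y|\le s\log n}g(x-y)\phi_s(y)\,\mathrm dy=q(x)(1+\chi(x)),$$
and set $\chi=0$ elsewhere. We claim that
$$|\chi|\le L_n(s^\beta+ws^2)+C/n.\tag{6.3}$$

The truncation changes each Gaussian moment by less than any power of $1/n$. Expand each $f_0^{(2j)}(x-y)$ about $x$, using the derivatives of $f_0$ of order less than $\beta$. The remainder is at most $L_nf_0(x)|y|^{\beta-2j}$. After integration the odd terms vanish. Up to the truncation error, $f_0^{(2l)}(x)$ has coefficient
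$$\sum_{i+j=l}\frac{(-s^2/2)^j(s^2/2)^i}{j!\,i!}=1_{\{l=0\}}.$$
So the sum in the definition of $g$ contributes $f_0(1+O(L_ns^\beta))$.

Outside a fixed compact set, the term $wq$ contributes $wq(1+O(L_ns^{\beta\wedge2}))$, by Lemma 5.1(iii). On that compact set, both $wq$ and its contribution are $O(1/n)$, while $q\gtrsim1$. This proves (6.3).

By Fubini's theorem, (6.2) and the choice of $R$, we have $\int q\chi=O(1/n)$. Since $f_0=q-wq$, relations (5.1), (6.1) and (6.3) give
$$n\Big|\int f_0\chi\Big|+n\int f_0\chi^2\le L_n(1+Ts^\beta+Ts^2+ns^{2\beta})\le n^{\gamma h+o(1)}.$$
Now $\mathrm E_0\prod_i(1+\chi(X_i))^{-1}\le\exp\{n\int f_0(2\chi^2-\chi)\}$. By Markov's inequality and the choice of $R$, with probability at least $1-2n^{-2}$,
$$X_1,\dots,X_n\in I'\qquad\text{and}\qquad\prod_i(1+\chi(X_i))\ge\exp\{-n^{\gamma h+\eta}\}.\tag{6.4}$$

• *Exponential tilting.* Set $b=1$ off $I$, and on $I$ set
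$$b=\Big(\frac{da}{Tg}\Big)^{1/(1-d)}=\frac{nw}T\Big(\frac qg\Big)^{1/(1-d)}.$$
Let $Q$ be the law of the completely random measure whose Lévy intensity has $e^{-b(\theta)z}$ in place of $e^{-z}$. Under $Q$, the mean density of $\mu$ on $I$ is $db^{d-1}a=Tg$. By (2.1) and (6.2),
$$\log\frac{\mathrm d\Pi}{\mathrm dQ}=\mu(b-1)-\int(b^d-1)a,\qquad\int_Ib^da\le\frac Td(1+L_ns^2).\tag{6.5}$$

Partition $I$ into cells $\Delta$ of equal length $\ell\asymp sn^{-\eta}$. Write $y\in[0,1]$ for the rescaled coordinate in a cell, and fix an integer $D>2/\eta$. Let $\mathcal E$ be the event that $\mu(I^c)\le T/n$ and
$$\Big|\int_\Delta y^i\,(\mathrm d\mu-Tg\,\mathrm d\theta)\Big|\le n^{-2}\,T\int_\Delta g\qquad\text{for all }\Delta\text{ and }0\le i\le D.\tag{6.6}$$

On each cell, $a$ and $b$ lie within a factor $2$ of their infima $a_\Delta$ and $b_\Delta$. Under $Q$, the rescaled measure $b_\Delta\mu|_\Delta$ is therefore as in Lemma 5.4, with $k=d\,a_\Delta b_\Delta^d\ell/\Gamma(1-d)$. Both $k$ and the required accuracy $n^{-2}b_\Delta T\int_\Delta g$ lie in $[e^{-L_n},e^{L_n}]$. So the constraints for one cell have $Q$-probability at least $e^{-L_n}$.

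The constraint on $I^c$ has probability at least $1/2$, by Markov's inequality. By independence,
$$Q(\mathcal E)\ge2e^{-H},\qquad H=L_nn^{h+\eta}.$$
On $\mathcal E$, by (6.2),
$$\mu(\mathbb R)\le T(1+T/n+C/n)\le T+C.\tag{6.7}$$

Let $\underline b=b_\Delta$ on $\Delta$, and put $W=\int_I(b-\underline b)\,\mathrm d\mu$. Its $Q$-variance is
$$V=d(1-d)\int_I(1-\underline b/b)^2b^da\le C+L_nTs^2.$$
Indeed, $b\lesssim1$ on the compact interval of Lemma 5.1(iii) and the cells meeting it, and $1-\underline b/b\le L_ns$ on the other cells.

Since $e^{-x}-1+x\le x^2/2$ for $x\ge0$, we have $\mathrm E_Qe^{-(W-\mathrm E_QW)}\le e^{V/2}$. Hence the event
$$\mathcal E'=\mathcal E\cap\{W\ge\mathrm E_QW-V-H\}$$
has $Q$-probability at least $e^{-H}$. On $\mathcal E'$, (6.6) with $i=0$ and the identity $Tbg=db^da$ give
$$\int_Ib\,\mathrm d\mu\ge d\int_Ib^da-V-H-1.$$
By (6.5) and (6.7), on $\mathcal E'$,
$$\log\frac{\mathrm d\Pi}{\mathrm dQ}\ge-(1-d)\int_Ib^da-T-V-H-C.$$
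Using (6.1) and the second part of (6.5), we conclude that
$$\Pi(\mathcal E')\ge\exp\{-T/d-L_nn^{\gamma h+\eta}\}.\tag{6.8}$$

• *The likelihood on $\mathcal E'$.* Let $x\in I'$, and let $\Delta$ be a cell meeting $[x-s\log n,x+s\log n]$. On $\Delta$, the kernel $\phi_s(x-\theta)$ is a constant multiple of $\exp(c'y-c''y^2)$, where $|c'|\lesssim n^{-\eta}\log n$ and $0\le c''\lesssim n^{-2\eta}$. This exponential lies in $[1/2,2]$ and is within $n^{-2}$ of a polynomial of degree $D$ with bounded coefficients. Applying (6.6) and summing over these cells gives
$$(\mu*\phi_s)(x)\ge(1-1/n)\,T\,q(x)(1+\chi(x)).$$

For $\sigma\in[s,s(1+1/n)]$, we have $\phi_\sigma\ge\phi_s/(1+1/n)$. With (6.7), this yields
$$f_{F,\sigma}/q\ge(1+\chi)\,e^{-(T+C)/n}\qquad\text{on }I'.$$
This range of $\sigma$ has $G$-mass at least $\exp(-L_nn^{\gamma h})$. Together with (6.4) and (6.8), we obtain $\Lambda_n\ge\exp\{-T-T/d-n^{\gamma h+2\eta}\}$. ∎

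By (5.2) and Lemma 6.1,
$$\int_{B_n}Z^n\,\mathrm d\Pi\,\mathrm dG\le e^{-J-n^{\gamma h+\eta}}\ \text{ for some }\eta>0\quad\Longrightarrow\quad\mathrm E_0\Pi_n(B_n)\to0.\tag{6.9}$$

### Proof of Theorem 3.1

Put
$$\underline\sigma=n^{-h-\eta},\qquad\varepsilon^2=n^{\gamma h-1+3\eta},\qquad\omega=n^{-1/2}+\varepsilon^2.$$
Since $h\le1/(2+\gamma)$, we may take $\eta$ so small that $\omega\le\underline\sigma$. It suffices to prove that w.h.p.p. $\|f-f_0\|_p\lesssim\varepsilon$ for $p=1,2$. Intermediate $p$ follow by interpolation.

• *Localization.* Fix $S$ with $\log S>2+\mathrm E_0|\log f_0(X_1)|$. Since $q\ge f_0$ and $f\le1/\sigma$, with probability tending to one,
$$\Lambda_n(\sigma>S)\le\prod_i(Sf_0(X_i))^{-1}\le e^{-n}.$$
By Lemma 6.1, w.h.p.p. $\sigma\le S$. Next, (6.9) applies to three sets:

- $\{\sigma<\underline\sigma\}$, by (G) and Lemma 5.3;
- $\{\mu(\mathbb R)>n\}$, which has prior probability at most $e^{M-n}$ by (2.1);
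- $\{n(1-Z)>J+n^{\gamma h+\eta}\}$, because $Z^n\le e^{-n(1-Z)}$.

Thus w.h.p.p.
$$\underline\sigma\le\sigma\le S,\qquad\mu(\mathbb R)\le n,\qquad\int wf=1-Z\le C\omega.\tag{6.10}$$

• *Tests.* Let $B_n$ be the set on which (6.10) holds and $d_H(\tilde f,f_0)>2\varepsilon$. Censor the observations by merging $I^c$ into one point. This lowers $d_H^2(\tilde f,f_0)$ by at most $2\sqrt{P_0(I^c)}\le2n^{-3/2}$. The censored distance therefore exceeds $\varepsilon$ on $B_n$.

On $B_n$, the derivatives of $f$ up to any fixed order $D$ are $O(\underline\sigma^{-D-1})$. By the entropy bound for smooth functions [15, Theorem 2.7.1], the restrictions $f|_I$ have sup-norm entropy at level $n^{-3}$ at most $CR(n^3\underline\sigma^{-D-1})^{1/D}$. This is at most $n^{h+2\eta}$ if $D$ is large. Discretizing $Z$ as well, with mesh $n^{-3}$, splits the censored laws of the $\tilde f$ into at most $\exp(2n^{h+2\eta})$ sets of Hellinger diameter at most $1/n$.

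A Hellinger ball of radius less than $\varepsilon/2$, centred at distance at least $\varepsilon$ from the null law, admits a test with both errors at most $e^{-cn\varepsilon^2}$ [8, Appendix D]. The maximum $\varphi_n$ of these tests satisfies $\mathrm E_0\varphi_n\to0$. By (5.2) and Lemma 5.3,
$$\mathrm E_0[(1-\varphi_n)\Lambda_n(B_n)]\lesssim ne^{-J-cn\varepsilon^2}.$$
Lemma 6.1 now shows that w.h.p.p. $d_H(\tilde f,f_0)\le2\varepsilon$.

• *$L^1$-metric.* We have
$$f-f_0=wf+Z(\tilde f-f_0)-(1-Z)f_0.\tag{6.11}$$
Hence $\|f-f_0\|_1\lesssim\omega+\varepsilon\lesssim\varepsilon$.

• *$L^2$-metric.* For $|y|\le\sigma$, we have $\phi_\sigma(z+y)+\phi_\sigma(z-y)\ge\phi_\sigma(z)$. Writing $E_x=[x-\underline\sigma,x+\underline\sigma]$ and using $f\le wf+\tilde f$, we get
$$f(x)\le\underline\sigma^{-1}\int_{E_x}f\lesssim\underline\sigma^{-1}\{\omega+P_0(E_x)\}.\tag{6.12}$$
So $f$ and $\tilde f$ are uniformly bounded, and $\|\tilde f-f_0\|_2\lesssim d_H(\tilde f,f_0)\lesssim\varepsilon$.

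Also $\|wf\|_\infty\lesssim\omega/\underline\sigma$. For $|x|\le R-1$, this follows from (6.10) and the first inequality in (6.12), because $w$ varies by a bounded factor on $E_x$. For $|x|>R-1$, it follows from the second inequality. Therefore $\|wf\|_2^2\lesssim\omega^2/\underline\sigma\lesssim\varepsilon^2$, and (6.11) completes the proof. ∎

### Proof of Theorem 3.2

We may assume that $\eta$ is small.

• *The bandwidth.* The lower bound is part of (6.10). For $n^{-h+\eta}<\sigma\le S$, Lemma 5.1(ii) and $\kappa=(2+\gamma)h$ give
$$T\sigma^2/R^2\ge n^{\gamma h+2\eta-o(1)}.$$
Lemma 5.3 and (6.9) prove (i).

We also need uniform consistency. For $\sigma\ge\underline\sigma$, the function $f-f_0$ has Lipschitz constant $O(\underline\sigma^{-2})$. Since $(4+\gamma)h\le5\kappa/3<1$, Theorem 3.1 gives, w.h.p.p.,
$$\|f-f_0\|_\infty^2\lesssim\underline\sigma^{-2}\|f-f_0\|_1=o(1).\tag{6.13}$$

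• *The spread of the posterior.* We show that, for fixed $x$ and uniformly over statistics $y_n=y_n(X_1,\dots,X_n)$,
$$\mathrm E_0\Pi_n\big(|f(x)-y_n|\le r_n\big)\to0.\tag{6.14}$$

Augment the model with the latent locations $\theta_1,\dots,\theta_n$. Add a variable $U$ such that $U\mu(\mathbb R)$ is $\mathrm{Gamma}(n,1)$ and independent of $\mu$, $\sigma$, the locations and the data. Let $\mathcal G$ be generated by the data, the locations, $\sigma$ and $U$.

We use the following result of James *et al.* [9]; see also Favaro and Teh [5, Proposition 2.2 and Example 2.4]. Conditionally on $\mathcal G$, the measure $\nu=(1+U)\mu$ is distributed as
$$\nu_0+\sum_j\Gamma_j\delta_{\theta_j^*}.$$
Here the $\theta_j^*$ are the distinct locations, with multiplicities $n_j$, and $\Gamma_j\sim\mathrm{Gamma}(n_j-d,1)$. The measure $\nu_0$ satisfies (2.1) with $(1+U)^d\alpha$ in place of $\alpha$, and all the terms are independent.

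The conditional mean of $\nu$ is $\bar\nu=d(1+U)^d\alpha+\sum_j(n_j-d)\delta_{\theta_j^*}$. The function
$$\operatorname{Re}(1-iy)^d-1=\frac d{\Gamma(1-d)}\int_0^\infty(1-\cos yz)\,z^{-1-d}e^{-z}\,\mathrm dz$$
is positive for $y\ne0$. It has order $y^2$ at zero and $|y|^d$ at infinity, so it is at least $c\log(1+y^2)$. Consequently, for bounded $\mathcal G$-measurable $\psi$,
$$\big|\mathrm E[e^{it\nu(\psi)}\mid\mathcal G]\big|\le\exp\Big\{-c\int\log(1+t^2\psi^2)\,\mathrm d\bar\nu\Big\}.\tag{6.15}$$

Take $\psi=\phi_\sigma(x-\cdot)-y_n$, so that $\nu(\psi)=\nu(\mathbb R)(f(x)-y_n)$. Let $B=[x-K\sigma,x+K\sigma]$. By (6.10), w.h.p.p. $n/2\le\nu(\mathbb R)\le3n$.

Under (6.13), $f$ is bounded, so $F$ gives mass $O(\sigma)$ to every interval of length $\sigma$. For a large fixed $K$, the set $B^c$ therefore contributes at most $f_0(x)/4$ to $f(x)$. Since $f(x)\ge f_0(x)/2$, it follows that $F(B)\ge\sigma f_0(x)/4$. Up to a set of vanishing expected posterior probability, the event in (6.14) thus implies the bounds in (i) and
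$$|y_n|\le C,\qquad\nu(B)\ge cn\sigma,\qquad|\nu(\psi)|\le3nr_n.\tag{6.16}$$

Condition on $\mathcal G$, with $|y_n|\le C$ and $\sigma$ as in (i). Then $\psi\ge c/\sigma$ on $B$. Put $m=\bar\nu(B)$ and distinguish two cases.

If $m\le n^{1-\eta/2}\sigma$, Markov's inequality shows that the second condition in (6.16) has probability $O(n^{-\eta/2})$.

Otherwise $m\to\infty$. By (6.15) and Fourier inversion, $\nu(\psi)$ has a density bounded by
$$\int(1+c^2t^2/\sigma^2)^{-cm}\,\mathrm dt\lesssim\sigma/\sqrt m.$$
The third condition then has probability $O(nr_n\sigma/\sqrt m)=O(n^{-\eta/4})$. This proves (6.14).

Taking $y_n=f_0(x)$ gives the pointwise part of (ii). Integrating (6.14) over $x\in[0,1]$ shows that, w.h.p.p., $|f-f_0|>r_n$ on a subset of $[0,1]$ of measure at least $1/2$. Hence $\|f-f_0\|_p\ge r_n/2$ for every $p$. As $\eta$ is arbitrary, (ii) follows.

• *The posterior mean.* We use the fact that the gap between in-sample and out-of-sample fit is a posterior variance, an idea familiar from information criteria [16].

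Let $\sigma_*=(2N)^{-h-\eta}$. For $N\le n\le2N$, let $p_n(x)$ and $v_n(x)$ be the mean and variance of $f(x)$ under $\Pi_n(\cdot\mid\sigma\ge\sigma_*)$. Put
$$\mathcal R=\max_{N\le n\le2N}\mathrm E_0\|p_n-f_0\|_2^2.$$
Bayes' formula gives $p_{n+1}(X_{n+1})=(p_n+v_n/p_n)(X_{n+1})$. Let $\mathbb P_n$ be the empirical measure. By symmetry in the observations,
$$\mathrm E_0P_0(v_n/p_n)=\mathrm E_0(\mathbb P_{n+1}-P_0)(p_{n+1})+\mathrm E_0P_0(p_{n+1})-\mathrm E_0P_0(p_n).\tag{6.17}$$

For the left side, apply (6.13), and (6.14) with $y_n=p_n(x)$. For each $x\in[0,1]$, with probability tending to one, the conditioned posterior gives mass at least $1/2$ to
$$\{|f(x)-p_n(x)|>r_n,\ f(x)\le C\}.$$
On this set $(f(x)-p_n(x))^2/p_n(x)\gtrsim r_n^2$, whether or not $p_n(x)\le2C$. So the left side of (6.17) is at least $cN^{h-1-2\eta}$.

For the first term on the right, use Fourier inversion and split at frequency $K=N^{h+2\eta}$. Higher frequencies contribute at most $\int_{|t|>K}e^{-\sigma_*^2t^2/2}\,\mathrm dt\le1/N$. At lower frequencies, replacing $p_{n+1}$ by $p_{n+1}-f_0$ leaves the expectation unchanged. The empirical characteristic function has variance at most $1/N$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the lower frequencies contribute $O(\sqrt{\mathcal RK/N})$.

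Sum (6.17) over $N\le n<2N$. The last two terms telescope to at most $\|f_0\|_\infty$. Thus $N^{h-2\eta}\lesssim1+\sqrt{\mathcal RKN}$, which gives
$$\mathcal R\gtrsim N^{h-1-6\eta}.$$

It remains to remove the conditioning. Since $\|f_{F,\sigma}\|_2\le\sigma^{-1/2}$,
$$\|\bar f_n-p_n\|_2\le2\int_{\sigma<\sigma_*}\sigma^{-1/2}\,\mathrm d\Pi_n.$$
Restrict to the event of Lemma 6.1, applied with $\eta/2$. By (5.2), Lemma 5.3 and (G), the expectation of the right side over this event is at most
$$Cn\exp(n^{\gamma h+\eta/2})\int_0^{\sigma_*}\sigma^{-1/2}\,\mathrm dG\le N^{-3}.$$
So $\|\bar f_n-p_n\|_2\le1/N$ outside an event of probability $O(N^{-2})$. Since always $\|p_n-f_0\|_2^2\lesssim N$,
$$\mathcal R\le2\max_{N\le n\le2N}\mathrm E_0\|\bar f_n-f_0\|_2^2+O(1/N).$$
As $\eta$ is arbitrarily small, (iii) follows. ∎

## 7 Appendix

### 7.1 Proof of Lemma 5.1

Considering the cases $w\le1/2$ and $w>1/2$ gives
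$$w\asymp\min\{1,(\xi a/f_0)^{1/(1-d)}\}.\tag{7.1}$$

(i) The upper bound on $T$ follows from $A\le M$. If $T\le1$, then $\xi\ge dn^{d-1}$, so $w\gtrsim1/n$ on $[0,1]$ and $T^{1+d}=dn^dA\gtrsim1$. Hence $T\gtrsim1$ in all cases. It follows that $1/n\lesssim\xi\lesssim n^{d-1}$, and (7.1) gives the bound on $w$.

(ii) For $\rho=0$, the upper bound is part of (i). Otherwise, take $0<\rho'<\rho\wedge d$. By (7.1),
$$A\lesssim\xi^{\rho'/(1-\rho')}\int\big(a/f_0^{\rho'}\big)^{1/(1-\rho')}.$$
The integral is finite, because $a/f_0^{\rho'}$ is bounded by a positive power of $a$ near infinity. Thus $T=n\xi A\lesssim n\xi^{1/(1-\rho')}$, that is, $T^{1+d-\rho'}\lesssim n^{d-\rho'}$. Let $\rho'\uparrow\rho\wedge d$.

If $\rho<d$ is a limit, take $\rho<\rho'<d$. Then $f_0\le a^{1/\rho'}$ near infinity. By (7.1), $w\gtrsim1$ on $\{a\le\xi^{\rho'/(1-\rho')}\}$. By (A), this set has $\alpha$-measure at least $\xi^{\rho'/(1-\rho')}/L_n$. The same calculation now gives $T^{1+d-\rho'}\ge n^{d-\rho'}/L_n$. Let $\rho'\downarrow\rho$.

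(iii) The size bounds follow from (7.1) and $f_0\le q\le f_0+\xi a$. Let $\Psi$ be the inverse of $z\mapsto(1-d)z+d\log(1+e^z)$. Its first two derivatives are bounded. With $z=\Psi(\log(\xi a/f_0))$,
$$\log(wq)=\log f_0+z,\qquad\log w=-\log(1+e^{-z}).$$
The remaining assertions follow from (F$_\beta$), the explicit form of $a$ outside a compact interval, and the uniform continuity of $\log a$ on compact sets. ∎

### 7.2 Proof of Lemma 5.4

All constants below depend only on $d$ and $D$. Regard $k$ as time. Then $\nu(\mathbf p)=Y_k$ for a pure-jump Lévy process $(Y_t)$ in $\mathbb R^{D+1}$, with jumps $z\mathbf p(y)$.

The mean $m=\mathrm EY_1$ is the moment vector of the function $\Gamma(1-d)uv^{d-1}\ge1/2$ on $[0,1]$. Every $x\in\mathbb R^{D+1}$ is the moment vector of a polynomial with sup-norm $O(|x|)$. Hence there is $c_*\in(0,1)$ such that every $x$ with $|x-tm|\le2c_*t$ is the moment vector of a nonnegative function. By Carathéodory's theorem for cones, such an $x$ can be written as
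$$x=\sum_{i=0}^Dz_i\,\mathbf p(y_i),\qquad y_i\in[0,1],\quad0\le z_i\lesssim t.\tag{7.2}$$

• *Long times.* The covariance of $Y_1$ is $\Gamma(2-d)\int\mathbf p\mathbf p^{\top}uv^{d-2}$. Its eigenvalues are bounded away from zero and infinity, and the third moments of the Lévy measure are bounded. The central limit theorem therefore holds uniformly in $u$ and $v$. So there are $t_*\ge c_*^{-2}$ and $c>0$ such that
$$\mathrm P\big(|x+Y_t-tm|\le\sqrt t\big)\ge c\qquad\text{for }t\ge t_*,\ |x|\le\sqrt{2t}.\tag{7.3}$$

• *Short times.* We claim that
$$\mathrm P(|Y_t-x|\le\zeta)\ge\zeta^C\qquad\text{for }\zeta\le t\le2t_*,\ |x-tm|\le c_*t.\tag{7.4}$$
Put $\tau=c'\zeta$, with $c'$ small. Choose a constant $z_*$ so that the jumps with $z\le z_*$ up to time $t$ have expected total norm at most $c_*t/2$. With probability bounded below, there is no jump with $z>z_*$. By independence and Markov's inequality, $\mathrm P(|Y_{t-\tau}|\le c_*t)\gtrsim1$.

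On this event, represent $x-Y_{t-\tau}$ as in (7.2). Divide $(t-\tau,t]$ into $D+1$ equal intervals. In the $i$th interval, require exactly one jump in the box
$$\{(y,z):y\in[0,1],\ |y-y_i|\le\tau,\ z_i+\tau\le z\le z_i+2\tau\}.$$
Require also that the other jumps in that interval have total norm at most $C\tau$.

The Poisson mean of the box lies between $c\tau^3$ and $C\tau^{2-d}$. The second requirement is independent of the first and has probability at least $1/2$. So all the requirements hold with probability at least $c\tau^{3(D+1)}$. They imply $|Y_t-x|\le C\tau\le\zeta$ if $c'$ is small. This proves (7.4).

• *Conclusion.* If $k<2t_*$, apply (7.4) with $t=k$ and $x=km$. Otherwise, put $t_j=k2^{-j}$ and $W_t=Y_t-tm$, and choose $l$ with $t_*\le t_l<2t_*$. Successive applications of (7.3) give
$$\mathrm P\big(|W_{k-t_j}|\le\sqrt{t_j}\ \text{ for }j=1,\dots,l\big)\ge c^l\ge\zeta^C,$$
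because $l\le\log_2(1/\zeta)$. Since $\sqrt{t_l}\le c_*t_l$, (7.4) applies to the last increment, with $t=t_l$ and $x=t_lm-W_{k-t_l}$. It gives $|W_k|\le\zeta$ with conditional probability at least $\zeta^C$. ∎
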